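# Lookahead Beyond Quadratics: When the Step Back Lowers the Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lucas, Hinton and Ba proved that Lookahead has a smaller steady-state risk than SGD at the same learning rate, on a diagonal quadratic with diagonal Gaussian noise. We extend this comparison to every $L$-smooth strongly convex loss and every Gaussian noise covariance. The only requirement is $\gamma Lk\le c(1-\alpha)^4$, where $\gamma$ is the learning rate, $k$ is the length of the inner loop, $\alpha$ is the slow weights step size, and $c$ is an absolute constant. For fixed $\alpha$ this requirement has the optimal order: longer inner loops can multiply the risk by a factor of order $\sqrt{\gamma Lk}$. The Gaussian assumption cannot be dropped either. On quadratic losses we remove both restrictions, and show that Lookahead is at least as good as the average of $\lfloor1/\alpha\rfloor$ independent runs of its inner optimizer under every convex measure of error.

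## 1 Introduction

With a constant learning rate, stochastic gradient descent (SGD) settles into a steady state around the minimizer. The Lookahead optimizer of Zhang et al. [1] periodically pulls the iterate back towards a saved copy. Their main theoretical result (Proposition 2 of [1]) is that this strictly lowers the steady-state variance, and hence the risk, in the diagonal noisy quadratic model.

Later exact analyses also use quadratic losses [2, 3, 4]. For general losses the available results are upper bounds [5–9], and a comparison of upper bounds does not tell us which algorithm is better on a given problem. In this work we compare the two risks directly. The table summarizes the results, with $K=\gamma Lk$.

| Loss | Noise | Inner loop | Steady state of Lookahead |
|---|---|---|---|
| diagonal quadratic | diagonal Gaussian | any stable | better than SGD [1] |
| smooth, strongly convex | additive Gaussian | $K\le c(1-\alpha)^4$ | better than SGD (Prop. 1) |
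| any quadratic | i.i.d., possibly multiplicative | any stable | at least as good as $\lfloor1/\alpha\rfloor$ averaged runs (Prop. 2) |
| smooth, strongly convex | diagonal Gaussian | $K$ large | can be $c(1-\alpha)^2\sqrt K$ times worse (Prop. 3) |
| smooth, strongly convex | additive, two-valued | $K$ arbitrarily small | can be nearly $1/\alpha$ times worse (Prop. 4) |

Proposition 1 is the main result. Its hypothesis does not involve the dimension, the condition number, the size of the noise or any third derivative. It therefore covers steady states over which the loss is far from quadratic.

## 2 Method

We study Lookahead as defined in [1]. Fix $k\ge1$ and $\alpha\in(0,1]$. With SGD as the inner optimizer, the fast weights $\theta$ and the slow weights $\phi$ follow
$$\theta_{t,0}=\phi_t,\qquad \theta_{t,i+1}=\theta_{t,i}-\gamma\big(\nabla f(\theta_{t,i})+\xi_{t,i}\big),\qquad \phi_{t+1}=(1-\alpha)\phi_t+\alpha\theta_{t,k}.$$
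The case $\alpha=1$ is SGD observed every $k$ steps. We drop the index $t$ when discussing a single inner loop.

**Coupling the trajectories.** Outside the quadratic case there is in general no formula for either steady state. We instead drive both algorithms with one Brownian motion, giving each SGD step one unit of time and each inner step of Lookahead $\alpha^2$ units. The noise then cancels from the difference of the two trajectories. Since this difference is stationary, convexity turns the balance of the two drifts into a comparison of risks.

**Notation.** We write $|\cdot|$ for the Euclidean or operator norm and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Convergence Analysis

### 3.1 Noisy convex analysis

**Model definition.** Let $f:\mathbb R^d\to\mathbb R$ be $\mu$-strongly convex for some $\mu>0$, with $L$-Lipschitz gradient and $\min f=0$. Let $\gamma L\le1$ and put $K=\gamma Lk$. The noise vectors $\xi_{t,i}$ are i.i.d. and centered, with moments of every order. The slow weights then have a unique invariant law $\pi_\alpha$ (Appendix A). The steady-state risks are
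$$R_{LA}=\int f\,d\pi_\alpha,\qquad R_{SGD}=\int f\,d\pi_1 .$$

**Proposition 1 (Steady-state risk on convex losses).** *There is an absolute constant $c>0$ with the following property. Let $\xi\sim\mathcal N(0,\Sigma)$ with any covariance $\Sigma\ne0$, let $\alpha\in(0,1)$, and suppose that $\gamma Lk\le c(1-\alpha)^4$. Then*
$$R_{LA}\;\le\;R_{SGD}-\frac{c(1-\alpha)^3}{L}\int|\nabla f|^2\,d\pi_1\;<\;R_{SGD}.$$

The proof is in Appendix B.

**Remarks.** Strong convexity is only used qualitatively, and $\mu$ appears in neither the hypothesis nor the bound. Using $|\nabla f|^2\ge2\mu f$ gives the multiplicative form $R_{LA}\le(1-2c(1-\alpha)^3\mu/L)R_{SGD}$. For $k=1$ the proposition compares the exact stationary risks of SGD at learning rates $\alpha\gamma$ and $\gamma$.

### 3.2 Random quadratic analysis

Now let each minibatch loss be quadratic, with an arbitrary joint law for its Hessian and linear term. An inner loop of SGD is then a random affine map $\theta\mapsto M_t\theta+b_t$. The same is true with a fixed preconditioner. It is also true with heavy-ball or Nesterov momentum, if the momentum is included in the state and interpolated along with the weights.

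**Proposition 2 (Lookahead dominates an ensemble).** *Let $(M_t,b_t)$ be i.i.d. and integrable, with $\mathbb E|M_t\cdots M_1|\to0$. For each $\alpha\in(0,1]$ the recursion*
$$\phi_{t}=(1-\alpha)\phi_{t-1}+\alpha(M_t\phi_{t-1}+b_t)$$
*has a unique invariant law $\pi_\alpha$, whose mean is finite and does not depend on $\alpha$.*

1. *Let $n\ge1$ be an integer with $n\alpha\le\alpha'\le1$, and let $X^1,\dots,X^n$ be independent with law $\pi_{\alpha'}$. For every real-valued convex function $\Phi$,*
$$\int\Phi\,d\pi_\alpha\le\mathbb E\,\Phi\Big(\frac{X^1+\dots+X^n}{n}\Big).$$
2. *Let $\alpha\le\alpha'\le1$. If $(M_t,b_t)$ is square-integrable and $\pi_{\alpha'}$ has finite covariance $V_{\alpha'}$, then $V_\alpha\preceq(\alpha/\alpha')V_{\alpha'}$.*

The proof is in Appendix C.

**Remarks.** Taking $\alpha'=1$ compares Lookahead with its inner optimizer. Taking $n=1$ shows that every convex risk is monotone in $\alpha$. Part 1 applies even when SGD has infinite variance.

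In the model of [1] the stability hypothesis is exactly $0<\gamma<2/L$. Their formula gives the variance ratio
$$\frac{\alpha(1+r)}{\alpha(1+r)+2(1-\alpha)},\qquad r=(1-\gamma a)^k,$$
in a direction of curvature $a$. This tends to $\alpha$ as $a\to0$, so neither the factor $\alpha$ nor the ensemble size $\lfloor1/\alpha\rfloor$ can be improved.

## 4 Related work

The closest result is Proposition 2 of Zhang et al. [1], whose calculation was extended to the Lookaround optimizer in [2]. Agarwala [3] derives the second-moment dynamics of Lookahead in high-dimensional linear regression. Sharma et al. [4] give an exact mean-square stability criterion and the limiting covariance on random quadratics, allowing outer momentum. Part 2 of our Proposition 2 is a short consequence of the kind of covariance recursion used there. Part 1 orders the entire distributions.

For non-quadratic losses, Wang et al. [5] and Pushkin and Barba [6] prove convergence to stationary points. Zhou et al. [7] and Li and Lei [8] bound the excess risk through algorithmic stability. Khaled et al. [9] analyze the outer learning rate on smooth convex losses, and note that their worst-case guarantee does not favor $\alpha<1$.

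Dieuleveut et al. [10] and Mangold et al. [11] expand the steady states of SGD and federated averaging in the learning rate. Such expansions need higher derivatives, and their range of validity depends on the conditioning and the noise. We know of no earlier comparison of Lookahead with SGD that holds uniformly over smooth strongly convex losses.

Several of our tools are borrowed:

- The construction of steady states by backward iteration is standard [12], as is coupling through a shared Brownian motion [13].
- Our interpolation of Lookahead is a continuous version of the auxiliary sequence $(1-\alpha)\phi+\alpha\theta$ of [5, 6].
- Perturbing the two ends of a chord by unequal amounts, as in Lemma 5, is the device behind harmonic-mean bounds for Hessians of convex envelopes [14].
- The link between averaged iterations and Bernoulli variables is familiar from Krasnosel'skii–Mann theory [15].
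- The limit in Appendix D.1 is an instance of stochastic averaging [16].

For a Langevin diffusion with isotropic noise, the analogue of Proposition 1 with $k=1$ is the classical fact that mean Gibbs energy increases with temperature.

## 5 Counterexamples

Both hypotheses of Proposition 1 are needed. The examples below lie in the model of Section 3.1, and their proofs are in Appendix D.

### 5.1 Long inner loops

**Proposition 3 (Long inner loops can raise the risk).** *There are absolute constants $c,C>0$ with the following property. Let $\alpha\in(0,1)$, $\gamma L\le1$ and $K=\gamma Lk\ge C(1-\alpha)^{-2}$. Then there are a strongly convex $L$-smooth loss on $\mathbb R^3$ and a nonzero Gaussian noise with diagonal covariance such that*
$$R_{LA}\ge c(1-\alpha)^2\sqrt K\;R_{SGD}.$$

**Remarks.** The guarantee $R_{LA}\le R_{SGD}$ therefore holds for $K\le c(1-\alpha)^4$ and fails for $K\ge C(1-\alpha)^{-4}$. For each fixed $\alpha$, the transition occurs at $\gamma Lk$ of order one.

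The mechanism is as follows. A noisy coordinate confined to an interval pushes on the ends of that interval while incurring almost no loss. Lookahead weakens this push when the interval is wide. It barely changes it when the interval is narrow, because the fast weights then cross the interval many times in each inner loop. A third coordinate that trades one width against the other is balanced under SGD, but is driven uphill under Lookahead.

### 5.2 Non-Gaussian noise

**Proposition 4 (Skewed noise can raise the risk).** *For every $\alpha\in(0,1)$, $k\ge1$ and $\varepsilon>0$ there is a smooth strongly convex loss on $\mathbb R$ with the following property. For all sufficiently small $\gamma$, some centered two-valued noise gives*
$$R_{LA}\ge(1/\alpha-\varepsilon)R_{SGD}.$$

## 6 Conclusion

The steady-state advantage of Lookahead extends to all smooth strongly convex losses when the noise is Gaussian and the inner loop is short. Without either condition it can be reversed. On quadratics it needs neither condition and holds for every convex risk.

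As in Proposition 2 of [1], all comparisons here use a common inner learning rate. We have not optimized the constants, and the exact dependence of the threshold on $1-\alpha$ remains open.

## Appendix A: Steady states

In the model of Section 3.1, the map $x\mapsto x-\gamma\nabla f(x)$ is $(1-\gamma\mu)$-Lipschitz. For every realization of the noise, an outer step is therefore a contraction with constant $1-\alpha+\alpha(1-\gamma\mu)^k<1$. Runs started further and further in the past converge in every $L^p$ with $p<\infty$. Their limit is a stationary sequence that depends only on past noise. By contraction, its law is the only invariant law.

**Lemma 1.** *Start an inner loop from any invariant law of the slow weights. Let $\Phi\ge0$ be convex, with $\mathbb E\Phi(\theta_i)<\infty$ for all $i$. Then $\mathbb E\Phi(\theta_0)\le\mathbb E\Phi(\theta_k)$.*

*If moreover $m_i=(\mathbb E\Phi(\theta_i))^s$ satisfies $m_{i+1}\le(1-\eta)m_i+A$ for some $s>0$ and $\eta\in(0,1]$, then $m_i\le A/\eta$ for $0\le i\le k$.*

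*Proof.* Invariance and convexity give $\mathbb E\Phi(\theta_0)\le(1-\alpha)\mathbb E\Phi(\theta_0)+\alpha\mathbb E\Phi(\theta_k)$, which is the first claim. Hence
$$m_0-A/\eta\le m_k-A/\eta\le(1-\eta)^k(m_0-A/\eta).$$
This forces $m_0\le A/\eta$, and the remaining bounds follow by induction. ∎

## Appendix B: Noisy convex analysis

We prove Proposition 1. Replacing $f$ and $\xi$ by $\gamma f$ and $\gamma\xi$, we may take $\gamma=1$. Throughout this appendix $L\le K=Lk\le1$, and we write $R=R_{SGD}$.

Let $D(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. For convex $L$-smooth $f$ we have [17, Theorem 2.1.5]
$$\frac1{2L}|\nabla f(u)-\nabla f(v)|^2\le D(u,v)\le\frac L2|u-v|^2. \tag{1}$$

### B.1 The coupling

Let $B$ be a two-sided Brownian motion with covariance $\Sigma$ per unit time. Take two grids on the time axis, with spacings $1$ and $k\alpha^2$. Give them uniformly random offsets, independent of each other and of $B$.

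SGD takes one step on each cell of the first grid, and its noise $-\xi$ is the increment of $B$ over that cell. Lookahead runs one inner loop on each cell of the second grid. Each inner step occupies a subinterval of length $\alpha^2$, and its noise $-\xi$ is the increment of $B$ there divided by $\alpha$. Given the offsets, each algorithm sees i.i.d. $\mathcal N(0,\Sigma)$ noise. We take the stationary solutions from Appendix A.

Let $g(s)$ and $p(s)$ be the values of $\nabla f$ used by the SGD step and the inner step in progress at time $s$. Interpolate the SGD iterates by a continuous process $x$, and the slow weights by a continuous process $y$, according to
$$dx=-g\,ds+dB,\qquad dy=-\alpha^{-1}p\,ds+dB. \tag{2}$$
Over one inner loop $y$ changes by $\alpha(\theta_k-\theta_0)$, as required.

The construction commutes with time shifts, so $(x,y,g,p)$ is jointly stationary. It is adapted to the filtration $\mathcal F_s$ generated by the offsets and the increments of $B$ before time $s$.

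A process written without an argument is evaluated at time $0$. Let $X\sim\pi_1$ be the starting point of the SGD step in progress at time $0$, so that $g=\nabla f(X)$. Define
$$G=\|g\|,\qquad P=\|p\|,\qquad D_x=\mathbb ED(x,X),\qquad D_y=\mathbb ED(y,X).$$
Since $\Sigma\neq0$, $X$ is not constant, and so $G>0$. We measure the disagreement between the two algorithms by the number $\delta>0$ defined by
$$\delta^2G^2=\|p-g\|^2+\alpha LD_y+KG^2. \tag{3}$$
Lemma 4 will show that disagreement forces a gap between the risks. Lemma 5 will show that the disagreement cannot be small.

**Lemma 2.** *Let $(z,v)$ be jointly stationary, adapted and square-integrable, with $dz=-v\,ds+dB$. For $m\ge0$ define*
$$Q_z(m)=\mathbb Ef(z+Z_m)-\mathbb Ef(z),$$
*where $Z_m\sim\mathcal N(0,m\Sigma)$ is independent of everything else. Then*
$$0\le Q_z(m)-\int_0^m\mathbb E\langle\nabla f(z(r)),v\rangle\,dr\le\frac L2m^2\|v\|^2 .$$

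*Proof.* The vector $z+Z_m$ has the law of $z(0)+B(m)-B(0)=z(m)+\int_0^mv(s)\,ds$. Expand $f$ at $z(m)$, bound the remainder by (1), and use stationarity. ∎

**Lemma 3.** *For $r\ge0$ and $0\le m\le k$,*
$$\|g(r)-g\|^2\le2LrG^2,\qquad \mathbb E\langle g(r),g\rangle\ge(1-Lr)G^2,$$
$$\mathbb Ef(x)\le R+2G^2,\qquad D_x\le3G^2,\qquad\|\nabla f(x)-g\|^2\le6LG^2,\qquad Q_x(m)\le CkG^2.$$

*Proof.* For stationary SGD iterates $X_j$,
$$\mathbb ED(X_j,X_0)=\sum_{l=0}^{j-1}\mathbb E\langle\nabla f(X_0),\nabla f(X_l)\rangle\le jG^2 .$$
The number of SGD grid points in $(0,r]$ depends only on the offset and has mean $r$. So (1) gives the first bound. The second is equivalent to it, because $\|g(r)\|=G$.

Let $\tau$ be the time elapsed in the current SGD step, which is uniform on $[0,1)$. Let $X'$ be the next SGD iterate. Then $x=\mathbb E[X'+(1-\tau)g\mid\mathcal F_0]$. Jensen's inequality and expansion at $X'$ give $\mathbb Ef(x)\le R+G^2+LG^2/2\le R+2G^2$. Also,
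$$\mathbb E\langle g,x-X\rangle=-G^2\,\mathbb E\tau=-G^2/2. \tag{4}$$
Thus $D_x=\mathbb Ef(x)-R+G^2/2\le3G^2$, and (1) gives the bound on $\|\nabla f(x)-g\|$. In particular $\|\nabla f(x)\|\le CG$. The last claim now follows from Lemma 2 and $Lk\le1$. ∎

### B.2 Disagreement lowers the risk

**Lemma 4.** *If $K$ is below a sufficiently small absolute constant, then*
$$L(1-\alpha)(R-R_{LA})\ge(\delta^2/8-CK)\,G^2 .$$

*Proof.* By (2), the difference $\Delta=y-x$ is absolutely continuous with derivative $g-p/\alpha$. Since $\mathbb E|\Delta(s)|^2$ is constant,
$$\mathbb E\langle p,\Delta\rangle=\alpha\,\mathbb E\langle g,\Delta\rangle. \tag{5}$$
We bound the right side from above and the left side from below. Put $S^2=G^2+P^2$.

*The right side.* By (4),
$$\mathbb E\langle g,\Delta\rangle=\mathbb Ef(y)-R-D_y+G^2/2 .$$
Let $\phi'\sim\pi_\alpha$ be the slow weights at the end of the current inner loop. Then $y-\phi'$ is the sum of a future Brownian increment and a drift whose $L^2$ norm is at most $\alpha kP$. Convexity gives $f(y)\le f(\phi')+\langle\nabla f(y),y-\phi'\rangle$. Taking expectations and using (1),
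$$\mathbb Ef(y)\le R_{LA}+kP\big(G+\sqrt{2LD_y}\big)\le R_{LA}+D_y/2+kPG+Lk^2P^2 .$$
Therefore
$$\alpha\,\mathbb E\langle g,\Delta\rangle\le\alpha(R_{LA}-R)-\alpha D_y/2+CkS^2. \tag{6}$$

*The left side.* Let $\rho\in(-k\alpha^2,0]$ be the starting time of the current inner loop, and put $\phi=y(\rho)$. Let $i<k$ be the number of inner steps completed since then. The current fast weights are $\theta=\phi+N-U$, where $N$ is the sum of the $i$ noise terms and $U$ is the sum of the $i$ gradients. Thus $p=\nabla f(\theta)$.

We have $|U|\le\alpha^{-2}\int_{-k\alpha^2}^0|p(s)|\,ds$. Applying Minkowski's inequality to this and to the derivative of $\Delta$ gives
$$\|U\|\le kP,\qquad\|\Delta-\Delta(\rho)\|\le k\alpha^2(G+P/\alpha)\le2kS. \tag{7}$$

Put $\tilde x=x(\rho)+N$. Then $\Delta(\rho)=\theta+U-\tilde x$, and the definition of $D$ gives the identity
$$\langle p,\Delta(\rho)\rangle=f(\phi+N)-f(\tilde x)+D(\tilde x,\theta)-D(\theta+U,\theta). \tag{8}$$
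Given $\mathcal F_\rho$, the vector $N$ has law $\mathcal N(0,i\Sigma)$. Hence $\mathbb Ef(\phi+N)\ge R_{LA}$. By (1) and (7), $\mathbb ED(\theta+U,\theta)\le kS^2$.

The pair $(\rho,i)$ depends only on the second offset, so it is independent of the stationary process $(x,g)$. Lemma 3 therefore gives
$$\mathbb Ef(\tilde x)=\mathbb Ef(x)+\mathbb EQ_x(i)\le R+CkG^2,\qquad \mathbb ED(\tilde x,x(\rho))=\mathbb EQ_x(i)\le CkG^2 .$$
Using (1) and Lemma 3 again,
$$\|\nabla f(\tilde x)-g\|\le\|\nabla f(\tilde x)-\nabla f(x(\rho))\|+\|\nabla f(x(\rho))-g(\rho)\|+\|g(\rho)-g\|\le C\sqrt K\,G .$$
It follows that
$$\mathbb ED(\tilde x,\theta)\ge\frac{\|p-\nabla f(\tilde x)\|^2}{2L}\ge\frac{\|p-g\|^2}{4L}-CkG^2 .$$
Substitute these bounds into (8), and use (7) to replace $\Delta(\rho)$ by $\Delta$. This gives
$$\mathbb E\langle p,\Delta\rangle\ge R_{LA}-R+\frac{\|p-g\|^2}{4L}-CkS^2. \tag{9}$$

Combining (5), (6) and (9),
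$$L(1-\alpha)(R-R_{LA})\ge\tfrac14\|p-g\|^2+\tfrac12\alpha LD_y-CKS^2 .$$
Finally, $S^2\le3G^2+2\|p-g\|^2$. For small $K$ the error term in $\|p-g\|^2$ is at most $\frac18\|p-g\|^2$, and (3) gives the claim. ∎

### B.3 The disagreement cannot be small

**Lemma 5.** *We have $\delta\ge c(1-\alpha)^2$.*

*Proof.* We may assume $\delta\le1$. Let $\lambda=\alpha/(1+\alpha)$ and $z=(1-\lambda)x+\lambda y$. By (2), $dz=-v\,ds+dB$ with $v=(g+p)/(1+\alpha)$. Define
$$J=\mathbb E\big[(1-\lambda)f(x)+\lambda f(y)-f(z)\big].$$
Both $J$ and $\mathbb ED(z,X)$ are nonnegative, and
$$J+\mathbb ED(z,X)=(1-\lambda)D_x+\lambda D_y\le3G^2+\alpha D_y\le3\delta^2G^2/L. \tag{10}$$
By (1), (3), (10) and Lemma 3, each of
$$\|p-g\|,\qquad\|\nabla f(x)-g\|,\qquad\|\nabla f(z)-g\|,\qquad\sqrt\alpha\,\|\nabla f(y)-g\|$$
is at most $C\delta G$.

Apply Lemma 2 to $z$, $x$ and $y$. For $z$ use $\mathbb E\langle g(r),g\rangle\ge(1-Lr)G^2$, and for $x$ and $y$ use Cauchy–Schwarz. For every $m\ge0$ we obtain
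$$\begin{aligned}
Q_z(m)&\ge mG^2\Big[\frac2{1+\alpha}-C(\delta+Lm)\Big],\\
Q_x(m)&\le mG^2\big[1+C(\delta+Lm)\big],\\
Q_y(\alpha^2m)&\le\alpha m\|\nabla f(y)\|P+\tfrac L2\alpha^2m^2P^2\le mG^2\big[\alpha+C(\delta+Lm)\big].
\end{aligned}$$

Now split a Gaussian perturbation of $z$ unequally between $x$ and $y$. Let $h=(1+\alpha)/(1+\alpha^2)\le2$, so that $(1-\lambda+\lambda\alpha)h=1$. Then
$$z+Z_m=(1-\lambda)(x+hZ_m)+\lambda(y+\alpha hZ_m).$$
Convexity of $f$ yields
$$J\ge Q_z(m)-(1-\lambda)Q_x(h^2m)-\lambda Q_y(\alpha^2h^2m)\ge mG^2\Big[\frac2{1+\alpha}-h-C(\delta+Lm)\Big].$$
Here
$$\frac2{1+\alpha}-h=\frac{(1-\alpha)^2}{(1+\alpha)(1+\alpha^2)}\ge\frac{(1-\alpha)^2}4 .$$
Take $m=\delta/L$ and compare with (10). This gives $3\delta\ge(1-\alpha)^2/4-C\delta$, which proves the lemma. ∎

*Proof of Proposition 1.* If $K\le c(1-\alpha)^4$ with $c$ small enough, Lemma 5 shows that the term $CK$ in Lemma 4 is at most $\delta^2/16$. Hence
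$$L(1-\alpha)(R-R_{LA})\ge\delta^2G^2/16\ge c(1-\alpha)^4G^2 .$$
Since $G^2=\int|\nabla f|^2d\pi_1>0$, the proposition follows. ∎

## Appendix C: Random quadratic analysis

We prove Proposition 2.

**Existence and uniqueness.** The sequence $\mathbb E|M_t\cdots M_1|$ is submultiplicative and tends to zero. It is therefore at most $Ar^t$ for some $A<\infty$ and $r<1$. Expanding the product,
$$\mathbb E\Big|\prod_{s=1}^t\big((1-\alpha)I+\alpha M_s\big)\Big|\le A\sum_{j=0}^t\binom tj(\alpha r)^j(1-\alpha)^{t-j}=A(1-\alpha+\alpha r)^t. \tag{11}$$
Backward iteration thus converges in $L^1$, and the distance between any two runs on the same data tends to zero in probability. So there is a unique invariant law, it has a finite mean, and every run converges to it in distribution. The mean $\bar\phi$ solves $(I-\mathbb EM_1)\bar\phi=\mathbb Eb_1$. This equation does not involve $\alpha$, and its solution is unique because $(\mathbb EM_1)^t\to0$.

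**Reduction to $\alpha'=1$.** An outer step with step size $\alpha'$ is itself an i.i.d. affine map, and it satisfies the hypothesis by (11). Interpolating this map with weight $\alpha/\alpha'$ gives the outer step with step size $\alpha$. We may therefore take $\alpha'=1$. In both parts we start Lookahead at $\phi_0=\bar\phi$.

**Part 1.** Draw $X^1_0,\dots,X^n_0$ independently from $\pi_1$. Draw i.i.d. labels $I_t\in\{0,\dots,n\}$ with $\Pr(I_t=j)=\alpha$ for each $j\ge1$, which is possible because $n\alpha\le1$. Take the initial points, the labels and the maps to be mutually independent. At time $t$, apply the map $\theta\mapsto M_t\theta+b_t$ to copy $I_t$ only, or to no copy if $I_t=0$.

Given the labels, different copies use disjoint data. Hence $X^1_t,\dots,X^n_t$ are independent with law $\pi_1$ at every time $t$.

Now condition instead on the sequence of maps $\mathcal D=(M_t,b_t)_{t\ge1}$. Because the maps are affine,
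$$\mathbb E[X_t^j\mid\mathcal D]=(1-\alpha)\,\mathbb E[X^j_{t-1}\mid\mathcal D]+\alpha\big(M_t\,\mathbb E[X^j_{t-1}\mid\mathcal D]+b_t\big).$$
This is the Lookahead recursion, started at $\bar\phi$, for every $j$. Consequently
$$\phi_t=\mathbb E\Big[\frac{X^1_t+\dots+X^n_t}n\;\Big|\;\mathcal D\Big].$$
Jensen's inequality gives the required bound for $\mathbb E\Phi(\phi_t)$. All the means agree, so we may subtract an affine minorant and assume $\Phi\ge0$. Fatou's lemma then gives the bound for $\pi_\alpha$.

**Part 2.** Translate so that $\bar\phi=0$, and put $\Gamma=I-M_1$. The covariance of $\phi_t$ evolves under the order-preserving map
$$\mathcal T_\alpha(V)=\mathbb E\big[(I-\alpha\Gamma)V(I-\alpha\Gamma)^\top\big]+\alpha^2\,\mathbb E[b_1b_1^\top].$$
Expanding and using $\mathcal T_1(V_1)=V_1$ gives
$$\mathcal T_\alpha(\alpha V_1)=\alpha V_1-\alpha^2(1-\alpha)\,\mathbb E[\Gamma V_1\Gamma^\top]\preceq\alpha V_1 .$$
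The covariance of $\phi_0$ is zero, so by induction the covariance of $\phi_t$ is at most $\alpha V_1$ for all $t$. Applying Fatou's lemma in each direction finishes the proof. ∎

## Appendix D: Proofs for the counterexamples

### D.1 Long inner loops

Rescale again so that $\gamma=1$, $L\le1$ and $K=Lk$. Put $\eta=L/4$ and
$$W(y,r)=\frac\eta2\big[(y-r)_+^2+(-y-r)_+^2\big].$$
This function is jointly convex in $(y,r)$ and nonincreasing in $r$. For $r>0$ it equals $\frac\eta2(|y|-r)_+^2$.

**Lemma 6.** *Fix $r>0$ and $\alpha\in(0,1]$. Run Lookahead on $W(\cdot,r)$ with $\mathcal N(0,1)$ noise, starting from any invariant law with a finite fourth moment. Put $e_i=(|\theta_i|-r)_+$ and*
$$F=\frac\eta k\sum_{i=0}^{k-1}\mathbb Ee_i,\qquad H=\frac\eta k\sum_{i=0}^{k-1}\mathbb Ee_i^2,\qquad\omega=\frac{\mathbb E(\theta_k-\theta_0)^2}k .$$
*Then:*

1. *$2rF+(2-\eta)H=1-(1-\alpha)\omega$, and in particular $F\le1/(2r)$.*
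2. *$\sqrt{2/\pi}-\sqrt k/(2r)\le\sqrt\omega\le2(r+\eta^{-1/2})/\sqrt k$.*
3. *If $r\le6k$, then $H\le C/(r\sqrt\eta)$.*

*Proof.* One inner step changes $\mathbb E\theta_i^2$ by $1-2\eta\,\mathbb E[e_i(r+e_i)]+\eta^2\mathbb Ee_i^2$. Invariance of the second moment under the outer step gives $\mathbb E\theta_k^2-\mathbb E\theta_0^2=(1-\alpha)k\omega$. Summing over $i$ proves part 1.

Let $e(y)=(|y|-r)_+$. A gradient step multiplies $e$ by $1-\eta$, and $e^2$ has a $2$-Lipschitz derivative. Hence $\mathbb Ee_{i+1}^2\le(1-\eta)\mathbb Ee_i^2+1$. By Lemma 1, $\mathbb Ee_i^2\le1/\eta$ for $0\le i\le k$. Thus $\|\theta_i\|\le r+\eta^{-1/2}$, which gives the upper bound in part 2. The lower bound follows from $\mathbb E|\theta_k-\theta_0|\ge\sqrt{2k/\pi}-kF$ and part 1.

For part 3, note that $(e^3)''=6e$ and that $e$ is convex. For a standard Brownian motion $B$, Itô's formula and Jensen's inequality give
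$$\mathbb Ee(y+B_1)^3-e(y)^3=3\int_0^1\mathbb Ee(y+B_s)\,ds\le3\,\mathbb Ee(y+B_1).$$
Hence $\mathbb Ee_{i+1}^3\le(1-\eta)\mathbb Ee_i^3+3\mathbb Ee_{i+1}$. Sum over $i$ and use $\mathbb Ee_0^3\le\mathbb Ee_k^3$ from Lemma 1:
$$\frac\eta k\sum_{i=0}^{k-1}\mathbb Ee_i^3\le\frac{3F}\eta+\frac{3\,\mathbb Ee_k}{k}\le\frac3{2r\eta}+\frac3{k\sqrt\eta}\le\frac C{r\eta}.$$
By Cauchy–Schwarz, $H^2\le F\cdot C/(r\eta)\le C/(r^2\eta)$. ∎

*Proof of Proposition 3.* We may assume $K\ge1024$. Put $a=\sqrt k/24$ and $b=4\sqrt k$. On coordinates $(u,y,z)$, write $w=\varepsilon u$ and define
$$f_\varepsilon=\frac{w^2}2+W\big(y,a(1+w)\big)+W\big(z,b(1-w)\big)+\frac{\varepsilon^2}2(y^2+z^2).$$
Take $\Sigma=\mathrm{diag}(0,1,1)$. The loss is $\varepsilon^2$-strongly convex and has minimum $0$ at the origin. Its Hessian is almost everywhere at most $\varepsilon^2I+2\eta\,\mathrm{diag}((a^2+b^2)\varepsilon^2,1,1)$, so it is $L$-smooth for small $\varepsilon$. We let $\varepsilon\to0$ with everything else fixed. The first three steps apply to every $\alpha\in(0,1]$, including SGD.

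*Step 1: uniform moments.* Contraction and Young's inequality give
$$\mathbb E|\theta_{i+1}|^4\le(1-\varepsilon^2)\mathbb E|\theta_i|^4+C\,\mathbb E|\theta_i|^2+C\le(1-\varepsilon^2/2)\mathbb E|\theta_i|^4+C\varepsilon^{-2}.$$
By Lemma 1, $\mathbb E|\theta_i|^4\le C\varepsilon^{-4}$ in the steady state, so $\mathbb Ew_i^4\le C$. Next,
$$|y-\partial_yf_\varepsilon|\le(1-\eta)|y|+2a(1+|w|),$$
and the same holds for $z$ with $b$ in place of $a$. Lemma 1, applied to $L^4$ norms, then bounds $\mathbb Ey_i^4$ and $\mathbb Ez_i^4$ uniformly in $\varepsilon$.

*Step 2: the limit.* Every sequence $\varepsilon\to0$ has a subsequence along which the joint law of $(w_i,y_i,z_i)_{0\le i\le k}$ and the noise converges weakly. By Step 1, expectations of continuous functions of at most quadratic growth converge too.

We have $w_{i+1}-w_i=-\varepsilon^2\partial_wf_\varepsilon(\theta_i)$. As a function of $(w,y,z)$, the derivative $\partial_wf_\varepsilon$ is Lipschitz and does not depend on $\varepsilon$. So in the limit all the $w_i$ equal a single random variable $w$.

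The recursions for $y_i$ and $z_i$, the independence of the noise from the initial state, and invariance under the outer step all pass to the limit. Conditionally on $w$, the sequences $y_i$ and $z_i$ are therefore stationary Lookahead loops on $W(\cdot,a(1+w))$ and $W(\cdot,b(1-w))$, with finite fourth moments.

*Step 3: balance of forces.* Let $F_1,F_2\ge0$ be the conditional expectations of $-\partial_rW$ given $w$ in these two loops, averaged over $0\le i<k$. Whenever the radius is positive, this is the quantity $F$ of Lemma 6.

If $\chi'$ is smooth with compact support, invariance of $\mathbb E\chi(w_0)$ and Taylor's theorem give
$$\mathbb E\Big[\chi'(w_0)\sum_{i=0}^{k-1}\partial_wf_\varepsilon(\theta_i)\Big]=O(\varepsilon^2).$$
Since $\chi'$ is arbitrary, the limit satisfies
$$w=aF_1-bF_2\quad\text{almost surely.} \tag{12}$$
If $w>1/2$, Lemma 6 gives $aF_1\le1/(2(1+w))\le1/3$, which contradicts (12). The case $w<-1/2$ is excluded in the same way using $F_2$.

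Hence $|w|\le1/2$, and the two radii lie in $[\sqrt k/48,\sqrt k/16]$ and $[2\sqrt k,6\sqrt k]$. Also $\eta^{-1/2}\le\sqrt k/16$, because $K\ge1024$. Lemma 6, applied to the two loops, now gives
$$\omega_1\le\tfrac1{16},\qquad\omega_2\ge\tfrac14,\qquad H_1,H_2\le CK^{-1/2}.$$
Substituting part 1 of that lemma into (12) yields
$$\left|\,w\Big(1+\frac1{1-w^2}\Big)-\frac{1-\alpha}2\Big(\frac{\omega_2}{1-w}-\frac{\omega_1}{1+w}\Big)\right|\le CK^{-1/2}. \tag{13}$$
The first parenthesis lies in $[2,7/3]$. The second is at least $\frac16-\frac18=\frac1{24}$.

*Step 4: the risks.* For $\alpha<1$ and $K\ge C(1-\alpha)^{-2}$, (13) forces $w\ge c(1-\alpha)$. Since $f_\varepsilon\ge w^2/2$,
$$\liminf_{\varepsilon\to0}R_{LA}\ge c(1-\alpha)^2 .$$
For $\alpha=1$, (13) gives $|w|\le CK^{-1/2}$. In this case all the $\theta_i$ have the same law, so $R_{SGD}=k^{-1}\sum_{i<k}\mathbb Ef_\varepsilon(\theta_i)$. Along the subsequence this tends to $\frac12\mathbb E[w^2+H_1+H_2]$. Therefore
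$$\limsup_{\varepsilon\to0}R_{SGD}\le CK^{-1/2}.$$
Any sufficiently small $\varepsilon$ proves the proposition. ∎

### D.2 Non-Gaussian noise

*Proof of Proposition 4.* Here we do not normalize $\gamma$. Fix $\Lambda\ge2/\alpha$. For an integer $q\ge2$, define $f_q$ by $f_q(0)=0$ and
$$f_q'(x)=\begin{cases}(1+q)x,&x\le0,\\ x+\min(x,q)^q,&x>0.\end{cases}$$
This loss is $1$-strongly convex and $L_q$-smooth for some finite $L_q$. For $\gamma\le1/L_q$, take $\xi=1-(\Lambda/\gamma)\beta$ with $\beta\sim\mathrm{Bernoulli}(\gamma/\Lambda)$. This noise is centered, and an inner step is
$$x\mapsto x-\gamma\big(1+f_q'(x)\big)+\Lambda\beta .$$

Let $\phi\sim\pi_\alpha$. The argument leading to (15) below also applies with $\alpha$ replaced by $1$. Since $\mathbb E\theta_{i+1}^2\le(1-\gamma)\mathbb E\theta_i^2+\gamma\Lambda$, Lemma 1 gives $\mathbb E\phi^2\le\Lambda$. The step with $\beta=0$ is nondecreasing in $x$ and fixes $-1/(1+q)$. Hence $\phi\ge-1/(1+q)$ almost surely, and $\mathbb E[f_q(\phi);\phi<0]\le1/q$.

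We use the test function
$$\psi_q(x)=\int_0^{x_+}\frac{f_q(s)}{1+f_q'(s)}\,ds .$$
Convexity of $f_q$ gives $0\le\psi_q'(x)\le x_+$. The inequality $f_q\le(f_q')^2/2$ shows that $\psi_q'$ is Lipschitz with constant $1+L_q/2$.

Fix $q$ and let $\gamma\to0$. In this paragraph the implied constants may depend on $q,k,\Lambda$. There are three cases for an inner loop:

- With probability $1-k\gamma/\Lambda+O(\gamma^2)$ there is no jump, and $\phi$ moves by $-\alpha k\gamma(1+f_q'(\phi))+O(\gamma^2(1+|\phi|))$.
- With probability $k\gamma/\Lambda+O(\gamma^2)$ there is one jump, and $\phi$ moves by $\alpha\Lambda+O(\gamma(1+|\phi|))$.
- With probability $O(\gamma^2)$ there are several jumps, and $\phi$ moves by $O(1+|\phi|)$.

Invariance of $\mathbb E\psi_q(\phi)$, Taylor's theorem and the bound $\mathbb E\phi^2\le\Lambda$ give
$$\alpha\Lambda\,\mathbb E[f_q(\phi);\phi\ge0]=\mathbb E\big[\psi_q(\phi+\alpha\Lambda)-\psi_q(\phi)\big]+O(\gamma). \tag{14}$$

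As $q\to\infty$, the derivative $\psi_q'(s)$ tends to $s^2/(2(1+s))$ for $0<s<1$ and to $0$ for $s>1$. By dominated convergence, $\psi_q$ tends locally uniformly to
$$\psi(x)=\int_0^{\min(x_+,1)}\frac{s^2}{2(1+s)}\,ds .$$
The increment on the right of (14) is bounded by $\Lambda(|\phi|+\Lambda)$, and $\mathbb E\phi^2\le\Lambda$. Replacing $\psi_q$ by $\psi$ there thus causes an error that vanishes as $q\to\infty$, uniformly in $\gamma\le1/L_q$. Since $\phi+\alpha\Lambda\ge1$, we obtain
$$\alpha\Lambda\,\mathbb Ef_q(\phi)+\mathbb E\psi(\phi)=\psi(1)+o(1), \tag{15}$$
where $o(1)$ vanishes when first $\gamma\to0$ and then $q\to\infty$.

Finally, $0\le\psi(x)\le x^2/6\le f_q(x)/3$. Applying (15) to SGD and to Lookahead gives
$$R_{SGD}\le\frac{\psi(1)+o(1)}\Lambda,\qquad R_{LA}\ge\frac{\psi(1)-o(1)}{\alpha\Lambda+1/3}.$$
Choose $\Lambda$ so large that $\Lambda/(\alpha\Lambda+1/3)>1/\alpha-\varepsilon$, and then choose $q$ large. The claim then holds for all sufficiently small $\gamma$. ∎
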